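# The Limits of Spatial Adaptation by a Generalized Bandwidth

Claude

*Autonomous unpublished manuscript*

## – Sharp Rates for Density and Hazard Rate Estimation –

**Abstract**

The kernel functional estimator of Weißbach (2004) gives each observation a bandwidth generated by a monotone smoothing process. For Lipschitz densities and hazard rates its integrated squared error is $O(n^{-2/3})$ up to a logarithm. We determine how far a good smoothing process can relax the Lipschitz condition. The target is bounded, is bounded away from zero and has a derivative in $L^q$. The error is measured on an interior interval, and the data may be right-censored. Kernels are continuous, piecewise $C^2$ probability densities on $[-1/2,1/2]$. The bandwidth may fluctuate around an arbitrary deterministic function by as much as a nearest neighbor bandwidth does.

In this setting the best worst-case exponent is $20q/(23q+8)$ for $1\le q\le 8/7$. The Epanechnikov and triangular kernels attain it, with a smoothing process computed from half of the sample. Hence the rate $n^{-2/3}$ is attainable if and only if $q\ge 8/7$. For monotone targets and targets of bounded variation the best exponent is $20/31$, and it drops to $8/13$ for centered $C^\infty$ kernels.

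*AMS subject classifications.* 62G07, 62G20, 62N02

*Keywords.* Generalized bandwidth, Variable kernel estimator, Lower bound, Spatial adaptation, Bounded variation, Hazard rate, Random censorship.

## 1 Introduction

A variable bandwidth is meant to smooth little where the target changes abruptly and much where it does not. Breiman et al. (1977) attached such a bandwidth to each observation, so that the estimate keeps its total mass. Following Pflüger and Gefeller (2000), Weißbach (2004) placed their nearest neighbor rule and the fixed bandwidth in one family, in which each window collects a prescribed mass of a monotone smoothing process. For positive Lipschitz densities and hazard rates he proved a uniform error bound of order $(\log n/n)^{1/3}$. This order is the same for every smoothing process he admits, including the fixed bandwidth. It is natural to ask whether a well chosen process preserves it for rougher targets. To allow for jumps we pose the question for the integrated squared error, where the minimax rate is $n^{-2/3}$.

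For other methods the answer is known. If the derivative of a density is bounded in $L^q$, linear estimators reach $n^{-2/3}$ only for $q\ge2$, whereas wavelet thresholding comes within a logarithm of it for smaller $q$ (Donoho et al. (1996)). Lepski et al. (1997) showed in the white noise model that a bandwidth depending on the *point of estimation* adapts in the same way. Duval and Schmisser (2024) study non-constant bandwidths for densities with isolated irregularities. For bandwidths attached to the *observations*, the rate theory concerns smooth targets. It includes the square root law of Abramson (1982), the bias expansions of Hall (1990) and Jones et al. (1994), and the minimax uniform rates of Giné and Sang (2010) for four and six derivatives. The negative results of Terrell and Scott (1992) concern the influence of the tails, and those of Devroye and Lugosi (2000) the selection of a local bandwidth from the data. We know of no sharp rate under inhomogeneous smoothness for an optimally chosen bandwidth attached to the observations.

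We obtain such rates for the generalized bandwidth, under the conditions on the kernel and on the random fluctuation given below. The threshold is $q=8/7$. Below it even a smoothing process designed with knowledge of the target misses $n^{-2/3}$ by a power of $n$, and the power depends on the kernel.

## 2 Model and notation

Let $T_1,\dots,T_n\ge0$ be i.i.d. with continuous distribution function $F$. Let $T_1',\dots,T_n'$ be i.i.d. censoring times, independent of them, with a fixed continuous distribution function $G$ such that $G(3)<1$. The case $G\equiv0$ means no censoring. We observe $X_i=\min(T_i,T_i')$ and $\delta_i=1\{T_i\le T_i'\}$. Two problems are treated together:

- $\psi$ is the density $f$ of $F$, and $\Psi_n$ is the Kaplan-Meier estimator $F_n$ (without censoring, the empirical distribution function);
- $\psi$ is the hazard rate, and $\Psi_n$ is the Nelson-Aalen estimator.

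Fix $0<m<M$ and $Q>0$, with $3M<1$ in the density problem. The class $\mathcal F_q$ consists of the targets with
$$m\le\psi\le M\ \text{ on }[0,3],\qquad \|\psi'\|_{L^q(0,3)}\le Q .$$
For $q=1$ the norm of a derivative always means total variation, so jumps are allowed. We write $\Psi(I)=\int_I\psi$.

A monotone smoothing process $\tilde\Psi_n$ and a number $p_n>0$ define the generalized bandwidth
$$R(t)=\inf\{r>0:\ |\tilde\Psi_n(t+r/2)-\tilde\Psi_n(t-r/2)|\ge p_n\}.\tag{1}$$
The estimator and its error are
$$\psi_n(x)=\int\frac1{R(t)}K\Big(\frac{x-t}{R(t)}\Big)\,d\Psi_n(t),\qquad \mathrm{ISE}=\int_1^2(\psi_n-\psi)^2 .\tag{2}$$
We take $R$ to be finite, and positive on $[1,2]$. Observations outside $[1,2]$ with bandwidth zero are omitted from (2).

The window of length $r+2|s-t|$ centered at $s$ contains the window of length $r$ centered at $t$. Thus every generalized bandwidth satisfies
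$$|R(s)-R(t)|\le2|s-t| .\tag{3}$$
Conversely, let $r$ be $\frac12$-Lipschitz with $\inf r>0$. Then $t-r(t)/2\mapsto t+r(t)/2$ defines an increasing homeomorphism $\Theta$ of $\mathbb R$ with $\Theta(x)\ge x+\inf r$. Let $\tilde\Psi_n$ rise linearly from $0$ to $p_n$ on $[0,\Theta(0)]$, and extend it by $\tilde\Psi_n\circ\Theta=\tilde\Psi_n+p_n$. Then (1) returns $r$.

To measure the randomness of a bandwidth, take a deterministic measurable $r\ge0$ and a number $\Lambda\ge1$. Let $\mathcal R_n(r,\Lambda)$ be the set of functions $R\ge0$ that satisfy (3), are positive on $[1,2]$ and obey
$$|R(t)-r(t)|\le\sqrt{\Lambda\,r(t)/n},\qquad t\in[1,2].\tag{4}$$
This covers the following cases.

- Any deterministic smoothing function is covered with $\Lambda=1$, even if it depends on $n$ and $\psi$.
- So is, by conditioning, any smoothing process independent of the data being smoothed.
- Any smoothing process admitted by Weißbach (2004) on $[0,3]$, such as the nearest neighbor process, is covered almost surely for large $n$ with $\Lambda=C\log n$. Indeed, his Appendix A.1 gives $|R-r|\le C\sqrt{p_n\log n/n}$ for a deterministic $r\asymp p_n$, using only the bounds on the limit of $\tilde\Psi_n$ and its local convergence.

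## 3 Sharp rates

Throughout, the kernel satisfies the following condition.

**(K)** $K$ is a continuous probability density on $\mathbb R$ that vanishes outside $[-1/2,1/2]$. It has a bounded second derivative off finitely many break points $u_j\in[-1/2,1/2]$, among which we count $\pm1/2$.

The kernel is *centered* if $\mu:=\int uK(u)\,du=0$. With $\hat K(\omega)=\int K(u)e^{-i\omega u}du$, the fastest rate requires one more condition.

**(E)** $K$ is even, and $v(\omega)=\omega^2\hat K'(\omega)$ satisfies $\inf_{\omega\ge1}(|v|+|v'|)>0$.

For the Epanechnikov kernel, $v=-6y(\omega/2)$ with $y(x)=(3x^{-2}-1)\sin x-3x^{-1}\cos x$. Since $y''+(1-6x^{-2})y=0$, the positive zeros are simple. For the triangular kernel, $v=8x^{-1}\sin x\,(x\cos x-\sin x)$ with $x=\omega/4$, and the positive zeros are again simple. In both cases $v$ approaches a nonzero multiple of $\sin(\omega/2)$ at infinity, together with its derivative. Hence both kernels satisfy (E).

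Put
$$\theta(a,q)=\frac{(8a+4)q}{(11a+1)q+2a+4},\qquad\text{so that}\quad\theta(2,q)=\frac{20q}{23q+8},\quad\lim_{a\to\infty}\theta(a,q)=\frac{8q}{11q+2}.$$

**Theorem 3.1** *Assume (K). Let $a=2$, or let $a\ge3$ be an integer such that $K^{(a-1)}$ exists and is Lipschitz on $\mathbb R$. Let $1\le q\le2$ and $1\le\Lambda_n=n^{o(1)}$. There are $c>0$ and, for each large $n$, a target in $\mathcal F_q$, nondecreasing on $[0,3]$, with the following property. For every deterministic $r$, with probability at least $1-n^{-2}$,*
$$\mathrm{ISE}\ge c\,(n\Lambda_n)^{-\theta(a,q)}\qquad\text{for all }R\in\mathcal R_n(r,\Lambda_n).$$

**Theorem 3.2** *Assume (K) and one of the following:*

*(i) $K$ is centered, $1\le q\le2$ and $\theta=8q/(11q+2)$;*

*(ii) $K$ satisfies (E), $1\le q\le 8/7$ and $\theta=20q/(23q+8)$.*

*There is $C<\infty$ such that, for all large $n$ and every $\psi\in\mathcal F_q$, some deterministic smoothing function, depending on $n$ and $\psi$, gives*
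$$P\{\mathrm{ISE}\le Cn^{-\theta}\}\ge1-n^{-2}.$$
*The same bound holds uniformly over $\mathcal F_q$ for a rule that uses only $K,q,m,M,Q$ and the data. This rule computes the smoothing process from one half of the sample and $\Psi_n$ from the other.*

For $q>8/7$ the class $\mathcal F_q$ is contained in $\mathcal F_{8/7}$ with a larger $Q$, so (ii) gives the rate $n^{-2/3}$. For $q<8/7$, Theorem 3.1 excludes this rate for every kernel satisfying (K). Table I collects the exponents. Its first and last rows are the classical ones for density estimation.

Table I: Best exponent of the worst-case ISE over $\mathcal F_q$, for $q$ up to the value at which $2/3$ is reached. The middle rows refer to bandwidths satisfying (4) with $\Lambda=n^{o(1)}$.

| Estimator | Exponent | Value at $q=1$ | Reaches $2/3$ at |
|---|---|---|---|
| Fixed bandwidth | $(3q-2)/(4q-2)$ | $1/2$ | $q=2$ |
| Generalized bandwidth, centered $C^\infty$ kernel | $8q/(11q+2)$ | $8/13$ | $q=2$ |
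| Generalized bandwidth, Epanechnikov or triangular kernel | $20q/(23q+8)$ | $20/31$ | $q=8/7$ |
| Unrestricted | $2/3$ | $2/3$ | $q=1$ |

At the cost of a logarithm, one target is difficult for all sample sizes.

**Theorem 3.3** *Assume (K), and let $\psi\in\mathcal F_1$ be given on $[0,3]$ by*
$$\psi=m+\min(Q,M-m)\sum_{j\ge1}\frac1{j^22^{j}}\sum_{0<i<2^j,\ i\text{ odd}}1_{[1+i2^{-j},\,\infty)} .$$
*For all deterministic sequences $r_n$ and $1\le\Lambda_n=n^{o(1)}$, almost surely*
$$\liminf_{n\to\infty}\ (n\Lambda_n\log^2n)^{20/31}\inf_{R\in\mathcal R_n(r_n,\Lambda_n)}\mathrm{ISE}>0 .$$

The proofs are in the Appendix. We first indicate where $20/31$ comes from. Consider a staircase with $J$ steps of height $1/J$, and a bandwidth of size $h$ between the jumps.

- The variance is of order $1/(nh)$.
- For a centered kernel the bias behaves like $(R^2\psi)''$. Narrowing the bandwidth toward each jump therefore costs $(hJ)^4$ in squared error.
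- If the bandwidth is not narrowed, (3) forces all windows covering the jump to be wide. Then $\psi_n''\ge-C/h^2$, each jump is blurred over a length $hJ^{-1/2}$, and the cost is $hJ^{-3/2}$.

All three costs equal $n^{-20/31}$ for $J=n^{6/31}$ and $h=n^{-11/31}$. For the upper bound we narrow the bandwidth at the large jumps. We sharpen the small jumps by letting the bandwidth oscillate, which exploits the corners of the kernel.

**Remark 1.** The kernel affects the rate and not only the constant. The triweight kernel admits $a=3$. Its exponent on $\mathcal F_1$ is thus at most $7/11$, which is below the Epanechnikov exponent $20/31$.

**Remark 2.** The loss is caused by property (3) of the generalized bandwidth. Without it, a deterministic bandwidth in (2) reaches $n^{-2/3}$ for every nondecreasing $\psi\in\mathcal F_1$. To see this, extend $\psi$ from $[0,3]$ by constants. Put $h=n^{-1/3}$, $h_j=h2^{-3j/4}$, $g_{-1}=0$ and $g_j(x)=2^j\int_{x-2^{-j}}^x\psi$. The $g_j$ increase with $j$, and
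$$\|\psi-g_j\|_1\le C2^{-j},\qquad\|g_j'\|_2\le C2^{j/2}\qquad(j\ge0).$$
Stop at the first $j$ with $2^{-j}\le h^2$, and replace that $g_j$ by $\psi$. Let $r(t)=h_j$ when $g_{j-1}(t)\le\{Nt\}\psi(t)<g_j(t)$, where $\{\cdot\}$ is the fractional part. As $N\to\infty$, $\psi1\{r=h_j\}$ tends weakly to $g_j-g_{j-1}$. For large $N$ the bias therefore has norm at most $Ch\sum2^{-j/4}$, and the integrated variance is at most $C(nh)^{-1}\sum2^{-j/4}$. These bounds refer to the measure $\Psi_n^\circ$ defined below, and (5) transfers them to $\Psi_n$. So $\mathrm{ISE}=O_P(n^{-2/3})$.

**Remark 3.** No lower bound is claimed for signed or discontinuous kernels, or for smoothing processes that violate (4) by a power of $n$. The smoothing functions of Theorem 3.2 are not required to converge to a fixed limit, as they are in Weißbach (2004).

## A Appendix

Constants $c,C$ may change from line to line. They do not depend on $n$, on the target within its class, or on the bandwidth. The sample size is always large, and $z=1/q$.

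### A.1 Local behavior of the cumulative estimator

Let $N_n$ put mass $\delta_i/n$ at $X_i$, and let $Y_n(t)=n^{-1}\#\{i:X_i\ge t\}$. Then $d\Psi_n=w_n\,dN_n$, where $w_n=1/Y_n$ for the hazard rate and $w_n(t)=(1-F_n(t-))/Y_n(t)$ for the density. On $[0,3]$ put $w=\psi/(f(1-G))$ and $d\Psi_n^\circ=w\,dN_n$. The function $w$ is bounded above and away from zero, and $E\Psi_n^\circ=\Psi$.

There is an event $\mathcal E_n$ of probability at least $1-n^{-3}$ on which
$$\sup_{[0,3]}|w_n/w-1|\le C\sqrt{\log n/n},\tag{5}$$
$$|\Psi_n(I)-\Psi(I)|\le C\big(\sqrt{|I|\log n/n}+\log n/n\big)\quad\text{for all intervals }I\subset[0,3].\tag{6}$$
For (5), apply the Dvoretzky-Kiefer-Wolfowitz inequality to $Y_n$, and use the bound
$$P\{\sqrt n\,\|(1-G)(F_n-F)\|_\infty>x\}\le2.5\,e^{-2x^2+Cx}$$
of Bitouzé et al. (1999). For (6), apply Bernstein's inequality to $\Psi_n^\circ(I)$ for intervals with endpoints in $n^{-1}\mathbb Z$, then use monotonicity and (5).

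The total mass of $\Psi_n$ is at most $1+\log n$. Summing (6) over intervals of length $h$ therefore gives, on $\mathcal E_n$ and for fixed $j\ge2$,
$$\int(h+|x-t|)^{-j}\,d\Psi_n(t)\le Ch^{1-j}\qquad\Big(x\in[1,2],\ \ \frac{\log n}n\le h\le\frac1{\log n}\Big).\tag{7}$$

### A.2 The lower bound for a staircase

**Proposition A.1** *Let $K$, $a$ and $\Lambda=\Lambda_n$ be as in Theorem 3.1. There are $C_1,\varepsilon_1>0$, depending only on $K,a,m,M,G$, with the following property. Let $\nu\ge n^{c_0}$ for a fixed $c_0>0$, let $J$ be a positive integer, and put*
$$\kappa=\nu^{-(2a+1)/3},\qquad h=\kappa/J,\qquad b=h/\nu,\qquad H=C_1\nu^{-a}.$$
*Assume $J\asymp n\Lambda\kappa^5$ and $m\le\psi\le M$ on $[0,3]$. Divide $[1,2]$ into $J$ equal cells, and suppose that each midpoint $x_0$ satisfies*
$$\inf_{s\in\mathbb R}\int_{x_0-b}^{x_0+b}|\psi-s-H1_{[x_0,\infty)}|\le\varepsilon_1Hb.\tag{8}$$
*Then for every deterministic $r$, with probability at least $1-n^{-2}$, we have $\mathrm{ISE}\ge c\kappa^4$ for all $R\in\mathcal R_n(r,\Lambda)$.*

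*Proof.* The assumptions give $nh\Lambda\asymp\kappa^{-4}$. Hence $nb$, $1/(\nu h)$ and $1/(\Lambda\kappa)$ all exceed a positive power of $n$. We work on $\mathcal E_n$ and write $e=\psi_n-\psi$. It suffices to show, for each cell $I$, that
$$\int_Ie^2\ge c\kappa^4/J.\tag{9}$$
Let $I_0=[x_0-b,x_0+b]$, where $x_0$ is the midpoint of $I$.

*Step 1: a wide bandwidth blurs the jump.* Suppose that $R\ge h$ on $I_0$. If the window of $t$ contains a point $x\in I_0$, then $R(t)\ge2|x-t|$. Also $R(t)\ge h-2|x-t|$ by (3). Hence $R(t)\ge(h+|x-t|)/3$. By (7), the absolutely continuous part of the measure $\psi_n^{(a)}$ has a density bounded by $Ch^{-a}$ on $I_0$. For $a\ge3$ there is no other part.

For $a=2$ there are also atoms at the points $t+u_jR(t)$, of size at most $CR(t)^{-2}\Psi_n\{t\}$. Those belonging to $u_j=\pm1/2$ are nonnegative, because $K\ge0$ and $K(\pm1/2)=0$. For $|u_j|<1/2$, the map $t\mapsto t+u_jR(t)$ has slope at least $1-2|u_j|$. The points that it sends into $I_0$ thus fill an interval of length at most $Cb$. By (6), those in $[0,3]$ contribute at most $Cb/h^2$. The others have $R(t)\ge2$ and contribute at most $C\log n\le b/h^2$. So the negative part of $\psi_n''$ has mass at most $Cb/h^2$ on $I_0$.

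Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi^{(a-1)}(0)=1$. Put $\phi(x)=\chi^{(a)}((x-x_0)/b)$. In both cases, integration by parts gives
$$\int\phi\,\psi_n\ge-Cb^{a+1}h^{-a}\ge-Hb/4$$
if $C_1$ is large. On the other hand, $\int\phi=0$ and $\int_{x_0}^\infty\phi=-b$. With $\varepsilon_1=1/(4\|\chi^{(a)}\|_\infty)\le1/4$, condition (8) gives $\int\phi\psi\le-3Hb/4$. The Cauchy-Schwarz inequality now yields $\int_{I_0}e^2\ge cH^2b\ge c\kappa^4/J$.

*Step 2: a bandwidth that is narrow at the jump stays narrow.* Suppose instead that $R(x_1)<h$ for some $x_1\in I_0$. By continuity we can choose $x_1$ different from all observations. We may assume $\int_Ie^2\le\kappa^4/J$, since otherwise (9) holds. We claim that one of the two open outer quarters $I'$ of $I$ satisfies
$$\int_{I'}R\,d\Psi_n\le Ch/J.\tag{10}$$
The proof uses an exact counterpart of the leading terms in the bias expansion of Hall (1990).

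Let $U$ have density $K$, and put $S(u)=P(U\le u)-1\{u\ge0\}$. Put $\Phi(u)=E(u-U)_+$ for $u<0$ and $\Phi(u)=E(U-u)_+$ for $u\ge0$. Define
$$W(x)=\int R(t)\,\Phi\Big(\frac{x-t}{R(t)}\Big)d\Psi_n(t)\ge0,\qquad V(x)=\int S\Big(\frac{x-t}{R(t)}\Big)d\Psi_n(t).$$
Then $V$ is a primitive of the measure $\psi_n\,dx-d\Psi_n$ on $[1,2]$. Because $E(u-U)_+=\Phi(u)+(u-\mu)1\{u\ge0\}$, the function $W(x)-\mu\int_{x_1}^xR\,d\Psi_n$ is a primitive of $V$. For $x\in I$, our assumption on $e$ and (6) give
$$|V(x)-V(x_1)|\le\kappa^2/J+C\sqrt{\log n/(nJ)}\le2\kappa^2/J,$$
since $J\log n/n\asymp\kappa^5\Lambda\log n=o(\kappa^4)$. Integration gives
$$W(x)-\mu\int_{x_1}^xR\,d\Psi_n\le W(x_1)+(x-x_1)V(x_1)+2h^2,\qquad x\in I.\tag{11}$$

To bound the right side, let $u=(x_1-t)/R(t)$ lie in $[-1/2,1/2]$. By (3),
$$R(t)(1/2-|u|)=R(t)/2-|x_1-t|\le h/2 .$$
As $R(t)\ge2|x_1-t|$, this also gives $1/2-|u|\le h/(h+|x_1-t|)$. Since $K$ is Lipschitz, $|S(u)|\le C(1/2-|u|)_+^2$ and $\Phi(u)\le C(1/2-|u|)_+^3$. Now (7) with $j=2$ gives
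$$|V(x_1)|\le Ch,\qquad W(x_1)\le Ch^2 .$$

If $\mu\ne0$, take in (11) the endpoint $x$ of $I$ for which $\mu(x-x_1)<0$. This proves (10).

If $\mu=0$, take the quarter $I'$ on which $(x-x_1)V(x_1)\le0$. There $W\le Ch^2$. In this case $\Phi$ is bounded away from zero near $0$. If $R(x)\ge h$, integrating over $|t-x|\le c\min(R(x),1)$ and using (3) and (6) gives $W(x)\ge c\min(R(x),1)^2$. Hence $R\le Ch$ on $I'$, and (10) follows from (6).

*Step 3: a narrow bandwidth leaves noise.* Put $\ell=C_2\Lambda h$, where $C_2$ is a large constant. Until $C_2$ is chosen, no other constant depends on it. In every outer quarter fix $k=\lfloor1/(4J\ell)\rfloor$ disjoint open blocks of length $\ell$. The number $k$ exceeds a positive power of $n$. For a block $B$ with center $x_B$, define
$$\phi_B(x)=(1-4|x-x_B|/\ell)_+,\qquad g_B(t)=1_B(t)\int K(u)\,\phi_B\big(t+u\min(r(t),\ell/8)\big)\,du,$$
$$Z_B=\int g_B\,d\Psi_n^\circ-\int\phi_B\,\psi .$$
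The function $g_B$ is deterministic and takes values in $[0,1]$. It is at least $1/2$ for $|t-x_B|\le\ell/16$.

Replace the sample size for a moment by a Poisson variable with mean $n$. The $Z_B$ are then independent, and their variances are of order $\ell/n$. By the Berry-Esseen theorem, their distribution functions are within $C(n\ell)^{-1/2}$ of normal ones. Whatever their means, there is thus $c_1>0$ with $P\{|Z_B|<c_1\sqrt{\ell/n}\}\le1/4$. By Hoeffding's inequality, except with probability $e^{-k/8}$, at least half of the blocks of a given quarter satisfy
$$|Z_B|\ge c_1\sqrt{\ell/n}.\tag{12}$$
Conditioning on sample size $n$ multiplies the exceptional probability by at most $3\sqrt n$. So, with probability at least $1-n^{-3}$, this holds in all $2J$ quarters. The event does not involve $R$.

By (10), at least three quarters of the blocks of $I'$ satisfy $\int_BR\,d\Psi_n\le Ch\ell$. On such a block $R\le\ell/8$, provided $C_2$ is large. Otherwise (3) and (6) would give $\int_BR\,d\Psi_n\ge c\ell^2$. The maps $t\mapsto t\pm R(t)/2$ are nondecreasing, so no window centered outside $B$ meets the support of $\phi_B$.

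On $B$, condition (4) implies
$$|R-\min(r,\ell/8)|\le|R-r|\le\sqrt{\Lambda R/n}+\Lambda/n .$$
Using (5), (6), the Cauchy-Schwarz inequality and $\Lambda/n\le h$, we obtain
$$\Big|\int\phi_Be-Z_B\Big|\le\frac2\ell\int_B|R-r|\,d\Psi_n+C\ell\sqrt{\frac{\log n}n}\le\big(CC_2^{-1/2}+o(1)\big)\sqrt{\frac\ell n}.$$
Choose $C_2$ so large that the last factor in parentheses is eventually below $c_1/2$. At least $k/4$ of these blocks also satisfy (12). For each of them the Cauchy-Schwarz inequality gives $\int_Be^2\ge c/n$. Therefore
$$\int_Ie^2\ge\frac{ck}n\ge\frac c{Jnh\Lambda}\ge\frac{c\kappa^4}J.\qquad\square$$

**Proof of Theorem 3.1.** Put
$$\gamma=a-(1-z)(2a+4)/3\in(0,a],\qquad\nu=(n\Lambda)^{3/(3\gamma+10a+5)},\qquad J=\lfloor c_2\nu^\gamma\rfloor .$$
Then $J\asymp n\Lambda\kappa^5$. Let $\psi$ start at $m$, rise linearly by $H$ on $[x_0,x_0+\varepsilon_1b]$ for each midpoint $x_0$, and be locally constant elsewhere on $[0,3]$. Condition (8) holds. The total rise is $JH\le C_1c_2$, and
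$$\|\psi'\|_q=J^zH(\varepsilon_1b)^{z-1}=C_1\varepsilon_1^{z-1}J\nu^{-\gamma}\le Cc_2 .$$
So $\psi\in\mathcal F_q$ for small $c_2$. Finally, $\kappa^4=(n\Lambda)^{-\theta(a,q)}$. $\square$

**Proof of Theorem 3.3.** Take $a=2$ and $J=2^{j-1}$. The midpoints of the cells carry the jumps of level $j$, which have height $H\asymp j^{-2}2^{-j}$. Define $\nu$ by $H=C_1\nu^{-2}$. Then $\kappa\asymp H^{5/6}$ and $J\kappa^{-5}\asymp j^{-2}H^{-31/6}$. The last quantity changes by a bounded factor from $j$ to $j+1$. We can therefore choose $j\asymp\log n$ with $J\asymp n\Lambda\kappa^5$.

All other jumps within distance $b$ of a midpoint have levels $j'>j$, and there are at most $2b2^{j'}$ of level $j'$. Their total height is $O(b)=o(H)$, so (8) holds. Moreover $\kappa^4\asymp(n\Lambda\log^2n)^{-20/31}$. Proposition A.1 and the Borel-Cantelli lemma finish the proof. $\square$

### A.3 Sharpening by an oscillating bandwidth

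Put $L(u)=(uK(u))'$. In units of the bandwidth, a small relative change $g$ of the bandwidth changes the estimate of a flat target by a multiple of $-L*g$. We use this effect to cancel the bias. The difficulty is that $\hat L=-\omega\hat K'$ has infinitely many zeros.

**Lemma A.2** *Assume (K), (E) and $7/8\le z\le1$. Let $0<\kappa,\varepsilon\le1$. Let $\varphi$ have a compactly supported derivative with $\|\varphi'\|_q\le\varepsilon\kappa^{3(1+z)/5}$. Then there is a real $g\in C^1(\mathbb R)$ with*
$$\|g\|_\infty+\|g'\|_\infty\le C\varepsilon,\qquad\|g\|_2\le C\kappa^{1/2},\qquad\|g\|_4^2+\|K*\varphi-\varphi-L*g\|_2\le C\kappa^{3/2},\tag{13}$$
*where $C$ depends only on $K$ and $q$.*

*Proof.* With $S$ as in Step 2 above, $K*\varphi-\varphi=S*\varphi'$. Here $\hat S=(\hat K-1)/(i\omega)$, so $|\hat S|\le C/(1+|\omega|)$. Put $\Gamma=\hat S/\hat L$. Let $\Delta_0=\{|\omega|<1\}$ and $\Delta_j=\{2^{j-1}\le|\omega|<2^j\}$ for $j\ge1$. We first show that
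$$|\{\omega\in\Delta_j:|\Gamma(\omega)|>y\}|\le C2^j/y,\qquad y>0.\tag{14}$$
On $\Delta_0$ we have $|\hat K-1|\le C\omega^2$ and $|\hat K'|=|\int u\sin(\omega u)K(u)\,du|\ge c|\omega|$. Thus $|\Gamma|\le C/|\omega|$ there. Elsewhere $|\Gamma|\le2/|v|$. Integrating by parts twice shows that each derivative of $\hat K$ is $O(\omega^{-2})$, so $v'$ and $v''$ are bounded. By (E), we can cut $[1,\infty)$ into intervals of a fixed length, on each of which either $|v|\ge c$ or $|v'|\ge c$. This proves (14).

Put $\nu=\kappa^{-3/5}$, $\lambda_j=2^j/\nu$ and $\xi=(8z-7)/3\ge0$. For $\lambda_j\le1$ let $\Omega_j=\{\omega\in\Delta_j:|\Gamma|\le\lambda_j^{-5/3}\}$, and define
$$\hat g_j=1_{\Omega_j}\,\Gamma\,\widehat{\varphi'},\qquad g=\sum_{\lambda_j\le1}g_j .$$
These functions are real and smooth. From (14),
$$|\Delta_j\setminus\Omega_j|\le C2^j\lambda_j^{5/3},\qquad\int_{\Omega_j}|\Gamma|^s\le C_s2^j\lambda_j^{-5(s-1)/3}\quad(s>1).\tag{15}$$

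Let $\alpha_j=\nu^{1+z}\|\widehat{\varphi'}\|_{L^{q'}(\Delta_j)}$, where $1/q'=1-z$. The Hausdorff-Young inequality gives $\alpha_j\le C\varepsilon$. We also have
$$\sum_{\lambda_j\le1}\lambda_j^{2\xi}\alpha_j^2\le C.\tag{16}$$
For $\xi>0$ this is a geometric sum. For $\xi=0$, that is $q=8/7$, we use the Littlewood-Paley theorem (Stein (1970), Chapter IV). It states that $\|(\sum|\Pi_j\phi|^2)^{1/2}\|_s\asymp\|\phi\|_s$ for $1<s<\infty$, where $\Pi_j$ is the Fourier projection onto $\Delta_j$. With Minkowski's inequality it gives $\sum\|\Pi_j\varphi'\|_q^2\le C\|\varphi'\|_q^2$, and Hausdorff-Young then gives (16). This refinement is due to Kellogg (1971). The same theorem gives $\|g\|_4^2\le C\sum\|g_j\|_4^2$.

The Fourier transform of $S*\varphi'-L*g$ vanishes on the sets $\Omega_j$ and equals $\hat S\widehat{\varphi'}$ elsewhere. By Hölder's inequality and (15), its $L^2(\Delta_j)$ norm is at most
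$$C2^{-j}|\Delta_j\setminus\Omega_j|^{z-1/2}\nu^{-1-z}\alpha_j\le C\nu^{-5/2}\lambda_j^{\xi}\alpha_j\qquad(\lambda_j\le1).$$
For $\lambda_j>1$ the corresponding bound is $C\nu^{-5/2}\lambda_j^{z-3/2}\alpha_j$. By (16), the total norm is at most $C\nu^{-5/2}=C\kappa^{3/2}$.

Next apply the Hausdorff-Young and Hölder inequalities, using (15) with $1/s=z-1/4$ and with $1/s=z-1/2$. This gives, respectively,
$$\|g_j\|_4\le C\nu^{-5/4}\lambda_j^\xi\alpha_j,\qquad\|g_j\|_2\le C\nu^{3/2-8z/3}\,2^{j(8z/3-3)}\alpha_j\le C\nu^{-5/6}2^{-j/3}.$$
Hence $\|g\|_4^2\le C\kappa^{3/2}$ and $\|g\|_2\le C\kappa^{1/2}$. Finally, $|\Gamma|^q\le1+|\Gamma|^{8/7}$ and (15) give
$$\|g_j\|_\infty+\|g_j'\|_\infty\le C2^j\|\Gamma\|_{L^q(\Omega_j)}\,\nu^{-1-z}\alpha_j\le C\varepsilon\lambda_j^{1+z-5/21}.$$
These bounds sum to at most $C\varepsilon$. $\square$

### A.4 The bandwidth on one cell

Write $P_r\phi(x)=\int r(t)^{-1}K((x-t)/r(t))\phi(t)\,dt$. Suppose that $r$ is $\frac12$-Lipschitz and positive almost everywhere on the domain of integration. Then $|x-t|\le r(t)/2$ implies $\frac34r(t)\le r(x)\le\frac54r(t)$. Hence $P_r1\le C$. Since $P_r$ preserves mass, Schur's test gives
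$$\|P_r\phi\|_2\le C\|\phi\|_2 .\tag{17}$$

Put $\beta=z+1/2$ in case (i) of Theorem 3.2 and $\beta=(8z-2)/5$ in case (ii). Let $\kappa=n^{-1/(5+\beta)}$. In both cases $\beta\ge1$ and $\kappa^4=n^{-\theta}\ge n^{-2/3}$.

**Lemma A.3** *There is a constant $\varepsilon\in(0,1]$ with the following property. Let $m\le\psi\le M$ on $(0,1)$ and $\|\psi'\|_{L^q(0,1)}\le\varepsilon\kappa^\beta$. Then there is a $\frac12$-Lipschitz function $r$, positive on $(0,1)$ and zero at $0$ and $1$, such that*
$$\|P_r\psi-\psi\|_{L^2(0,1)}\le C\kappa^2,\qquad\int_0^1\frac{dt}{\max(r(t),1/n)}\le\frac C\kappa .$$

*Proof.* Put $d(t)=t(1-t)$, $\rho=\kappa d^{4/5}$ and $\sigma=\rho/d$. Direct computation gives
$$|\rho'|\le\sigma,\quad|\rho\rho''|\le C\sigma^2,\quad\rho\le\kappa\le\sigma,\quad\rho\sigma^2\le\kappa^3,\quad\|\sigma^2\|_2\le C\kappa^2,\quad\int_0^1\frac{dt}\rho\le\frac C\kappa .$$
Let $y(t)=\int_0^tds/\rho(s)$. Define $\varphi$ by $\varphi(y(t))=\psi(t)$, and extend it to $\mathbb R$ by its limits at the endpoints. Then $\|\varphi'\|_q\le\varepsilon\kappa^{1-z+\beta}$. In case (ii), Lemma A.2 supplies $g$ satisfying (13). In case (i), $g=0$ satisfies (13), because Young's inequality gives $\|S*\varphi'\|_2\le C\|\varphi'\|_q\le C\kappa^{3/2}$.

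On the core $\{d\ge\kappa^4\}$, where $\sigma\le\kappa^{1/5}$, set
$$\eta(t)=g(y(t))/\psi(1/2),\qquad r=\rho\,(1+\eta).$$
For small $\varepsilon$ and large $n$, the quantities $|\eta|$, $|\rho'|$ and $|(\rho\eta)'|$ are at most $1/8$ on the core. Extend $r$ linearly to the value zero at $0$ and $1$. These two pieces have slopes of order $\kappa^{1/5}$ in absolute value. They contribute at most $C\kappa^{-1/5}\log n\le C/\kappa$ to the integral in the lemma, which proves the second assertion.

For the first assertion, the set $\{d<2\kappa^4\}$ has measure $O(\kappa^4)$, and $P_r\psi-\psi$ is bounded. It therefore suffices to consider $x$ with $d(x)\ge2\kappa^4$. Write $\sigma=\sigma(x)$. Only points $t$ with $|t-x|\le\rho(x)$ contribute to $P_r\psi(x)$. They lie in the core and satisfy
$$u:=\frac{x-t}{\rho(t)}=y(x)-y(t)+O(\sigma),\qquad\rho'(t)=\rho'(x)+O(\sigma^2).$$
The derivative of $\lambda^{-1}K(u/\lambda)$ in $\lambda$ is $-\lambda^{-2}L(u/\lambda)$. The function $L$ is bounded and is Lipschitz between break points. Thus
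$$\frac1{1+\eta}K\Big(\frac u{1+\eta}\Big)=K(u)-\eta L(u)+O\Big(\eta^2+|\eta|\sum_j1\{|u-u_j|\le|\eta|\}\Big).$$
To obtain $P_r\psi(x)$ we integrate these three terms against $\psi(t)\,dt/\rho(t)$. We use throughout that $\psi$ oscillates by at most $\kappa\le\sigma$.

*First term.* Since $K$ is centered,
$$\int K(u)\frac{dt}{\rho(t)}=\int\frac{K(u)\,du}{1+u\rho'(t)}=1+O(\sigma^2).$$
Write $\psi(t)=\psi(x)+(\psi(t)-\psi(x))$, and replace $u$ by $y(x)-y(t)$ in the second part. The first term becomes $(K*\varphi)(y(x))+O(\sigma^2)$. The error has $L^2$ norm $O(\kappa^2)$.

*Second term.* Replacing $u$ by $y(x)-y(t)$ changes $L$ by $O(\sigma)$, unless $y(x)-y(t)$ is within $C\sigma$ of a break point. There the change is bounded. With $g^*$ the Hardy-Littlewood maximal function of $g$, the second term is therefore
$$-(L*g)(y(x))+O\Big(\sigma\sum_jg^*(y(x)-u_j)\Big).$$
We have $dx=\rho\,dy$, $\rho\sigma^2\le\kappa^3$ and $\|g^*\|_2\le C\|g\|_2$. So the error has norm at most $C\kappa^{3/2}\|g\|_2\le C\kappa^2$.

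*Third term.* Put $\zeta=\rho|\eta|$. The term is bounded by $C\int\eta(t)^2\mathcal K(x,t)\,dt$, where $t$ ranges over the points of the core with $\eta(t)\ne0$, and
$$\mathcal K(x,t)=\frac{1\{|x-t|\le2\rho(t)\}}{\rho(t)}+\sum_j\frac{1\{|x-t-u_j\rho(t)|\le\zeta(t)\}}{\zeta(t)} .$$
The integral of $\mathcal K$ over $x$ is bounded. For fixed $x$, any two points $t,t'$ satisfying the $j$th indicator obey $|t-t'|\le3\zeta(t)$, because $\rho$ and $\zeta$ are $\frac18$-Lipschitz. The $j$th summand thus has integral at most $3$ over $t$. The same argument applies to the first summand. By Schur's test, the third term has norm at most $C\|\eta^2\|_2\le C\kappa^{1/2}\|g\|_4^2\le C\kappa^2$.

Up to these errors, $P_r\psi(x)-\psi(x)$ equals $(K*\varphi-\varphi-L*g)(y(x))$. By (13) and $\rho\le\kappa$, this function has norm at most $C\kappa^2$. $\square$

### A.5 Proof of Theorem 3.2

*The bandwidth.* We use an adaptive partition in the manner of Birman and Solomjak (1967). From left to right, cut $(0,3)$ into maximal open intervals $I$ with
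$$|I|^{1-z}\|\psi'\|_{L^q(I)}\le\varepsilon\kappa^\beta .$$
For $q>1$, equality holds on all intervals but the last. For $q=1$, all but the last carry variation at least $\varepsilon\kappa^\beta$ once the right endpoint is included. By Hölder's inequality there are at most $1+3Q/(\varepsilon\kappa^\beta)$ intervals.

Rescale each interval to $(0,1)$, apply Lemma A.3, and scale back. This gives a $\frac12$-Lipschitz function $r_*$, which we set to zero outside $(0,3)$. Its windows stay within their own intervals, so $\|P_{r_*}\psi-\psi\|_{L^2(0,3)}\le C\kappa^2$. Put $r=\max(r_*,3/n)$. By Section 2, $r$ is a generalized bandwidth. By Lemma A.3,
$$\int_0^3\frac{dt}{r(t)}\le C\kappa^{-1-\beta}=Cn\kappa^4 .\tag{18}$$
In particular, $r$ differs from $r_*$ on a subset of $[0,3]$ of measure at most $C\kappa^4$. Windows centered outside $[0,3]$ do not meet $[1,2]$. Applying (17) to $\psi$ restricted to that subset, once with $r$ and once with $r_*$, gives
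$$\|P_r\psi-\psi\|_{L^2(1,2)}\le C\kappa^2 .\tag{19}$$

*The stochastic error.* Let $\psi_n^\circ$ be the estimator (2) with $r$ and $\Psi_n^\circ$, and let $Z=\|\psi_n^\circ-P_r\psi\|_{L^2(1,2)}$. By (18), $EZ^2\le C\kappa^4$. Also, $Z$ is the supremum of the centered sample means of $\delta_iw(X_i)P_r^*\phi(X_i)$, where $P_r^*$ is the adjoint and $\phi$ runs through a countable dense subset of the unit ball of $L^2(1,2)$. These variables have variance at most $s^2=C$, by (17). They are bounded by $D=C\sqrt n$, since $r\ge3/n$.

Talagrand's inequality (see Bousquet (2002)) gives
$$Z\le2EZ+C\big(s\sqrt{x/n}+Dx/n\big)$$
with probability at least $1-e^{-x}$. For $x=3\log n$ this yields $Z\le C\kappa^2$. On $\mathcal E_n$, (5) and $K\ge0$ give $|\psi_n-\psi_n^\circ|\le C\sqrt{\log n/n}\,\psi_n^\circ$ on $[1,2]$. Together with (19), this proves the first assertion.

*The choice from the data.* Put $\tau=n^{-1/3}$. Uniformly bounded monotone functions have $L^2$ entropy at most $C/\tau$ at radius $\tau$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Every member of $\mathcal F_q$ is a difference of two such functions on $[0,3]$. So there is a $\tau$-net $\mathcal N\subset\mathcal F_q$ in $L^2(0,3)$ with $\log|\mathcal N|\le Cn\tau^2$.

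Let $\Psi_n^{(1)}$ be the cumulative estimator from the first half of the sample. Let $\check\psi$ minimize $\|g\|_2^2-2\int_0^3g\,d\Psi_n^{(1)}$ over $g\in\mathcal N$. Fix $g_0\in\mathcal N$ within $\tau$ of $\psi$. Apply Bernstein's inequality to the functions $g-g_0$ and $|g-g_0|$, take a union bound, and use (5). With probability $1-O(n^{-3})$,
$$\Big|\int_0^3(g-g_0)\,d(\Psi_n^{(1)}-\Psi)\Big|\le C(\tau\|g-g_0\|_2+\tau^2)\qquad\text{for all }g\in\mathcal N .$$
The minimizing property gives
$$\|\check\psi-\psi\|_2^2\le\tau^2+2\int_0^3(\check\psi-g_0)\,d(\Psi_n^{(1)}-\Psi).$$
Hence $\|\check\psi-\psi\|_2\le C\tau\le C\kappa^2$.

Now use the bandwidth $r$ constructed for $\check\psi$. It satisfies (18). By (17) it also satisfies (19) for the true $\psi$. Conditionally on the first half of the sample, the bound on the stochastic error applies to the second half. $\square$
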